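# Sparse Saliency Yields Shared Features: An Entropy–Influence Inequality for Multi-Task Learning in Gaussian Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Saliency regularization relates tasks through their input gradients. We determine how strongly a bound on these gradients restricts arbitrary nonlinear tasks, when the features are standard Gaussian and saliency is measured in $\ell_p$ for a fixed $1\le p<2$. Our main theorem is a Gaussian counterpart of the Fourier entropy–influence conjecture, with no logarithmic loss: the entropy of the Hermite spectrum is at most a constant $C_p$ times the mean squared $\ell_p$ saliency. The constant depends on neither the dimension $d$ nor the number of tasks $T$, and the inequality fails at $p=2$. Consequently, tasks whose joint saliency is bounded by $L$ can all be approximated, with mean squared error $\varepsilon^2$ per task, by linear heads on one dictionary of $\exp(O_p(L^2/\varepsilon^2))$ features. For bounded tasks with unit joint saliency, Gaussian label noise and $n$ samples per task, the minimax risk has order $1/\log n_*$, where $n_*=n/(1+(\log d)/T)\ge4$. The upper bound holds in every dimension, and the matching lower bound holds for $d\ge Cn_*^2$.

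## 1 Introduction

*Multi-task learning* (MTL) improves the prediction of each task by exploiting its relation to the others. Under *hard sharing*, the tasks use common features and differ only in their heads. Under *soft sharing*, a penalty couples separate models. For linear models the two are closely connected: an $\ell_{2,1}$ penalty on the weight matrix selects a few features that serve all tasks [2, 3]. Bai and Zhao [1] proposed to carry such penalties over to deep models by replacing weights with *saliency maps*, the gradients of the heads with respect to the features. They allow any distance between saliency maps, including $\ell_1$ and $\ell_2$, and they observe that equal gradients imply equal functions up to a constant.

That observation concerns exact equality, and three difficulties arise beyond it. **(1) Saliency is local.** A nonlinear task may use one feature at each input and a different feature at the next. Sparse saliency therefore does not obviously yield a small set of features that works everywhere. **(2) The role of the distance is unclear.** A Euclidean gradient bound leaves a sample complexity that is polynomial in the dimension [5], and one would like to know whether another norm does better. **(3) The known structure theorems lose too much.** For a function with $\|\nabla f\|_1\le1$, the junta argument [9, 10] keeps $\exp(\tilde O(\varepsilon^{-2}))$ coordinates. Expanding in these coordinates takes $\exp(\tilde O(\varepsilon^{-4}))$ terms.

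This paper resolves the three difficulties for standard Gaussian features and a fixed $p<2$. First, we prove that the mean squared $\ell_p$ saliency controls the entropy of the entire Hermite spectrum, for any number of tasks (Theorem 1). Second, we deduce that jointly sparse saliency forces hard sharing with linear heads, and that $\exp(O_p(\varepsilon^{-2}))$ features suffice at unit saliency (Theorem 2). Third, we bound the generalization error of bounded tasks, including tasks whose grouping is unknown (Theorem 3). Finally, we show that the resulting rate is optimal in high dimension, and that Euclidean saliency needs order $d$ samples per task even for constant error (Theorem 4).

## 2 Related Work

**Multi-task learning.** Joint feature selection for linear tasks was developed in [2]. Lounici et al. [3] showed that the tasks can share the $\log d$ cost of selection. Bounds for nonlinear representations [4] are expressed through the complexity of prescribed model classes. In our setting, the task-specific functions are restricted only by boundedness and saliency.

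**Learning under gradient constraints.** Bizeul and Klartag [5] determine entropy and minimax rates for Euclidean Lipschitz functions. In the Gaussian case their rate is $\log d/\log n$ over a range of $n$ and $d$. Sample sizes logarithmic in $d$ are known for bounded low-degree functions on the cube [13]. Talagrand's inequality [12], geometric influences [11], and the junta theorems of Austin [9] and Bouyrie [10] control the *coordinates* that matter. We control the number of *terms*.

**Entropy and influence.** Friedgut and Kalai [6] conjectured that the Fourier entropy of a Boolean function is at most a constant times its total influence $I$; see [8] for recent work. The closest precedent for our proof is the work of Kelman, Kindler, Lifshitz, Minzer and Safra [7]. They combine random restrictions with hypercontractivity and obtain spectral concentration on $2^{O(I\log I)}$ characters. Han [14] also bounds spectral entropy through restrictions. We borrow the strategy of restricting and recursing from [7]. The new step removes the coordinates of high Hermite degree before each restriction, so that the costs of the recursion decay geometrically. This step relies on the Gaussian setting, and our theorem does not imply the Boolean conjecture.

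## 3 Proposed Method

We first fix the setting, then state the two structural theorems, and then define the estimator that they suggest.

### 3.1 Problem Formulation

We regard the backbone as fixed and its output as a feature vector $X\sim\gamma_d=N(0,I_d)$. The tasks form a map $f=(f_1,\dots,f_T):\mathbb R^d\to\mathbb R^T$, and $|\cdot|$ is the Euclidean norm. The vector $\partial_if(x)\in\mathbb R^T$ collects the saliencies of feature $i$ across tasks. Define
$$\|\nabla f(x)\|_p=\Big(\sum_{i=1}^d|\partial_if(x)|^p\Big)^{1/p},\qquad D_p(f)=\mathbb E\|\nabla f(X)\|_p^2 .$$
For $T=1$, $D_p(f-g)$ is the mean squared $\ell_p$ distance between two saliency maps.

Let $(h_\alpha)_{\alpha\in\mathbb N^d}$ be the orthonormal Hermite basis, and write $|\alpha|=\sum_i\alpha_i$. Put
$$f=\sum_\alpha\hat f(\alpha)h_\alpha,\qquad \mu_f(\alpha)=|\hat f(\alpha)|^2,\qquad \|f\|^2=\mathbb E|f(X)|^2 .$$
The Ornstein–Uhlenbeck semigroup is given by $P_sh_\alpha=e^{-s|\alpha|}h_\alpha$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_p$ depends only on $p$. Their values may change between occurrences.

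### 3.2 Motivations

**Key Merit 1: Local sparsity controls the global spectrum.** The next theorem places no restriction on degree or architecture. The salient features may change from one input to another.

**Theorem 1 (Entropy–influence inequality).** *Let $1\le p<2$. For all $d,T$ and all $f\in W^{1,2}(\gamma_d;\mathbb R^T)$ with $V=\|f-\mathbb Ef\|^2>0$,*
$$\sum_{\alpha\ne0}\mu_f(\alpha)\log\frac{V}{\mu_f(\alpha)}\le C_p\,D_p(f).$$
*One can take $C_p\le\exp(C/(2-p))$.*

The proof, in Appendix A.1, treats a multi-index $\alpha$ of degree at most $k$ as a message to be encoded. Its few large entries are encoded directly. Its remaining entries are recovered from random restrictions that contain little of the large ones. Sparse saliency forces small entries to carry a small share of the degree, and this makes the recursion contract.

**Key Merit 2: Soft sharing yields hard sharing.** For a set $S$ of multi-indices, let $\Pi_Sf=\sum_{\alpha\in S\cup\{0\}}\hat f(\alpha)h_\alpha$. This is a model with shared features $(h_\alpha)_{\alpha\in S}$ and one affine head per task.

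**Theorem 2 (Shared dictionary).** *Let $M\ge2$ be an integer. In each case below there is a set $S$ of at most $M$ multi-indices, all of degree at most $\log M$, with the stated property.*

*(a) If $1\le p<2$ and $f\in W^{1,2}(\gamma_d;\mathbb R^T)$, then*
$$\|f-\Pi_Sf\|^2\le \frac{C_p\,D_p(f)}{\log M}.$$

*(b) If $|f|\le K$ and $J=\sup_{s>0}\mathbb E\|\nabla P_sf\|_1<\infty$, then*
$$\|f-\Pi_Sf\|^2\le \frac{CKJ}{\sqrt{\log M}}.$$

Thus, if $D_p(f)\le L^2T$, then $\exp(O_p(L^2/\varepsilon^2))$ features give mean squared error $\varepsilon^2$ per task. For Sobolev functions, $J\le\mathbb E\|\nabla f\|_1$. Part (b) therefore covers the unsquared $\ell_1$ penalty. It also covers discontinuous classifiers with finite $J$.

### 3.3 Objective Function

For each task $t$ we observe $n$ pairs $(x_{ti},y_{ti})$, where $x_{ti}\sim\gamma_d$ and $y_{ti}=f_t(x_{ti})+\xi_{ti}$ with $\xi_{ti}\sim N(0,1)$. All inputs and noises are independent.

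A penalty on differences of saliency says nothing about a component common to all tasks. We therefore let each task lie near one of $m$ unknown *anchors*, taken from a finite class $\mathcal B$ of functions with values in $[-1,1]$. For example, $\mathcal B$ may consist of quantized networks of a fixed size.

Given $M$, we minimize $\sum_{t,i}(y_{ti}-u_t(x_{ti}))^2$ over all predictors
$$u_t=\operatorname{clip}_{[-1,1]}\Big(b_{\pi(t)}+\sum_{\alpha\in S_t\cup\{0\}}a_{t\alpha}h_\alpha\Big).\tag{1}$$
The variables of this finite problem are:

- anchors $b_1,\dots,b_m\in\mathcal B$ and a grouping $\pi:[T]\to[m]$;
- sets $S_t$ of at most $M$ multi-indices of degree at most $\log M$;
- coefficients $a_{t\alpha}\in M^{-1}\mathbb Z\cap[-2,2]$.

The *joint* estimator requires $S_1=\dots=S_T$, and the *separate* estimator does not.

## 4 Theoretical Analysis

We now bound the risk of these estimators from above and below, and then compare the result with other forms of sharing. All proofs are in the appendix.

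### 4.1 Generalization Error Bound

**Assumption 1.** *We have $|f_t|\le1$ for every $t$. For some anchors in $\mathcal B$ and some grouping $\pi$, the residuals $g_t=f_t-b_{\pi(t)}$ lie in $W^{1,2}(\gamma_d)$, and $g=(g_1,\dots,g_T)$ satisfies one of the conditions*
$$\text{(J)}\quad D_p(g)\le L^2T,\qquad\qquad\text{(S)}\quad \sum_tD_p(g_t)\le L^2T .$$

Condition (S) bounds the saliency distance of each task from its anchor, on average over tasks. Condition (J) is stronger: it asks the residuals to use similar features at each input.

**Definition 1 (Risk, effective sample size).** *The risk of an estimator $\check f$ is $T^{-1}\mathbb E\|\check f-f\|^2$. We put*
$$n_*=\frac{n}{1+(\log d)/T}\ \text{ under (J)},\qquad n_*=\frac{n}{1+\log d}\ \text{ under (S)}.$$

**Theorem 3 (Generalization error).** *Let $1\le p<2$ and $n_*\ge4$, and suppose Assumption 1 holds. With $M=\lfloor\sqrt{n_*}\rfloor$, the joint estimator under (J) and the separate estimator under (S) have risk at most*
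$$\frac{C_pL^2}{\log n_*}+Cn_*^{-1/3}+C\,\frac{m\log|\mathcal B|+T\log m}{nT}.$$

**Theorem 4 (Lower bounds).** *Take $\mathcal B=\{0\}$, $m=1$ and $L=1$.*

*(a) Let $1\le p<2$, $n_*\ge4$ and $d\ge Cn_*^2$. Under either (J) or (S), every estimator has worst-case risk at least $c/\log n_*$. This remains true when the saliency bound is required at almost every input.*

*(b) If $p=2$ and $n\le cd$, every estimator has worst-case risk at least $c$, whatever the value of $T$.*

We add four remarks.

**1).** In the setting of Theorem 4(a), the minimax risk is $\Theta_p(1/\log n_*)$. Under (J), the dimension affects the upper bound only through constants once $T\ge\log d$.

**2).** The estimators need neither $p$ nor $L$. Learning the grouping adds $O(\log m/n)$ to the risk.

**3).** The order $1/\log M$ in Theorem 2(a) is optimal. A smaller order, uniform in $d$, would pass through the proof of Theorem 3 and contradict Theorem 4(a).

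**4).** A saliency constraint alone cannot give a dimension-free rate polynomial in $n$. Such a rate needs a further restriction on the heads.

### 4.2 Relation with Other MTL Frameworks

**Relation with shallow MTL.** If $f(x)=Wx$, then $D_1(f)^{1/2}$ is the sum of the column norms of $W$. This is the $\ell_{2,1}$ penalty of [2, 3]. Theorem 3 shows that the linear phenomenon of sharing $\log d$ among $T$ tasks persists for nonlinear tasks.

**Relation with graph regularization.** Let $\mathcal L$ be the Laplacian of a connected task graph with weights $\omega_{tt'}$, and let $\lambda$ be its smallest nonzero eigenvalue. Since
$$|\mathcal L^{1/2}\partial_if|^2=\sum_{t<t'}\omega_{tt'}(\partial_if_t-\partial_if_{t'})^2,$$
the quantity $D_p(\mathcal L^{1/2}f)$ is a feature-wise version of the graph penalty in [1]. Apply Theorem 2(a) to $\mathcal L^{1/2}f$, and let $f_0$ be the average of the components of $f-\Pi_Sf$. The spectral gap gives
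$$\sum_t\|f_t-f_0-\Pi_Sf_t\|^2\le\frac{C_pD_p(\mathcal L^{1/2}f)}{\lambda\log M}.$$
Up to this error, the tasks consist of one common function plus affine heads on $M$ shared features.

## 5 Controlled Examples

**Diffuse saliency.** For $f(x)=d^{-1/2}\sum_ix_i$, the spectral entropy is $\log d$ and $D_p(f)=d^{2/p-1}$. Hence Theorem 1 fails at $p=2$. Optimizing over $d$ shows that $C_p\ge c/(2-p)$.

**Saliency that moves with the input.** Let $a\ge1$, $N=\lfloor e^{a^2}\rfloor$ and $f(x)=\sum_{i\le N}e^{ax_i}$. Then
$$V=N(e^{2a^2}-e^{a^2}),\qquad D_1(f)=a^2\big(Ne^{2a^2}+N(N-1)e^{a^2}\big)\le4a^2V.$$
The spectrum is divided equally among $N$ coordinates, so its entropy is at least $V\log N\ge a^2V/2$. Theorem 1 is therefore tight up to a constant for arbitrarily large values of $D_1(f)/V$.

## 6 Conclusion

For Gaussian features and fixed $p<2$, mean squared $\ell_p$ saliency bounds spectral entropy with no loss in the dimension or the number of tasks. This converts a saliency bound into a shared representation and determines the minimax rate in high dimension. The results concern population saliency with a fixed backbone, and our estimators use exhaustive search. Efficient estimation, dependent features, and the sharp growth of $C_p$ as $p\to2$ are not addressed here.

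# Appendix

## A Theoretical Proof

We use three published inequalities.

- **Logarithmic Sobolev inequality [15].** For $u\in W^{1,2}(\gamma_d)$, we have $\operatorname{Ent}(u^2)\le2\mathbb E|\nabla u|^2$, where $\operatorname{Ent}(w)=\mathbb Ew\log w-\mathbb Ew\log\mathbb Ew$. Applying it to $|u|$ extends it to vector-valued $u$.
- **Shearer's inequality [16].** Let $\alpha$ be a discrete random vector. If a random set $R$ contains each index with probability at least $\rho$, then $\mathbb E_RH(\alpha_R)\ge\rho H(\alpha)$. Here $H$ is Shannon entropy and $\alpha_R=(\alpha_i)_{i\in R}$.
- **Uniform convexity [17].** In $L_p$ with $1<p\le2$,
$$\tfrac12(\|a\|^2+\|b\|^2)\ge\big\|\tfrac{a+b}2\big\|^2+(p-1)\big\|\tfrac{a-b}2\big\|^2 .$$
This also holds in $\ell_p^d(\mathbb R^T)$, which embeds isometrically in $L_p$.

We also use the standard identities
$$\mathbb E|\partial_if|^2=\sum_\alpha\alpha_i\mu_f(\alpha),\qquad \sum_{i,l}\mathbb E|\partial_i\partial_lf|^2=\sum_\alpha|\alpha|(|\alpha|-1)\mu_f(\alpha),\qquad \nabla P_s=e^{-s}P_s\nabla .$$
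The last one gives $D_p(P_sf)\le D_p(f)$. Note also that $D_p(f)$ is nonincreasing in $p$.

### A.1 Proof of Theorem 1

By monotonicity in $p$, we may assume $3/2\le p<2$, and we write $D=D_p$. We may also assume that $f$ is a polynomial. Indeed, Hermite truncations converge in $W^{1,2}$, so $D$ converges in each fixed dimension, and Fatou's lemma applies to the entropy. All functions in this subsection may be vector-valued.

For a finitely supported measure $\mu$ with total mass $w$, define
$$\mathcal H(\mu)=\sum_a\mu(a)\log\frac w{\mu(a)}=\min_q\sum_a\mu(a)\log\frac1{q(a)},\tag{2}$$
where the minimum is over $q\ge0$ with $\sum_aq(a)\le1$. The second expression shows that $\mathcal H$ is homogeneous of degree one and increasing in $\mu$. Put
$$\Psi_k(g)=\mathcal H\big(\mu_g\mathbf 1_{\{1\le|\alpha|\le k\}}\big),\qquad \Lambda_k(g)=\sum_\alpha\mu_g(\alpha)\sum_i\min(\alpha_i,k).$$

**Lemma 1.** *For a finite family of polynomials $(u_a)$,*
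$$\mathcal H\big((\mathbb E|u_a|^2)_a\big)\le\mathbb E\,\mathcal H\big((|u_a(X)|^2)_a\big)+2\sum_a\mathbb E\|\nabla u_a\|_2^2 .$$

*Proof.* The left side minus the first term on the right equals
$$\sum_a\operatorname{Ent}(|u_a|^2)-\operatorname{Ent}\Big(\sum_a|u_a|^2\Big).$$
Drop the last term and apply the logarithmic Sobolev inequality. ∎

The next lemma shows that small entries of $\alpha$ carry little degree. Its proof uses Pisier's rotation argument [18].

**Lemma 2.** *For every polynomial $g$ and every $k>0$,*
$$\Lambda_k(g)\le160\,\big(k\|g\|^2\big)^{1-p/2}D(g)^{p/2}.$$

*Proof.* Let $\sigma(z)=|z|^{p/2-1}z$, with $\sigma(0)=0$. If $|z|\ge|z'|$ and $z\neq 0$, then
$$|\sigma(z)-\sigma(z')|\le|z|^{p/2-1}|z-z'|+\big(|z'|^{p/2}-|z'||z|^{p/2-1}\big)\le2|z|^{p/2-1}|z-z'|.$$
Since $|z|\ge|z-z'|/2$, we obtain $|\sigma(z)-\sigma(z')|^2\le8|z-z'|^p$. The function $u=|g|^{2/p-1}g$ is $C^1$, and it satisfies
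$$\sigma(u)=g,\qquad |\partial_iu|^p\le4|g|^{2-p}|\partial_ig|^p .$$

Fix $i$ and an independent standard normal $Y$. Let $X^\psi$ be $X$ with its $i$th coordinate replaced by $X_i\cos\psi+Y\sin\psi$. Choose $\varphi\in(0,\pi/2)$ with $\cos\varphi=e^{-1/k}$. Then $\varphi^2\le(\pi^2/4)\sin^2\varphi\le5/k$.

The derivative in $\psi$ of the modified coordinate is standard normal and independent of $X^\psi$. Integrating along the rotation and using Minkowski's inequality gives
$$\mathbb E|u(X^\varphi)-u(X)|^p\le\varphi^p\,\mathbb E|\partial_iu|^p .$$
On the other hand,
$$\mathbb E|g(X^\varphi)-g(X)|^2=2\sum_\alpha\mu_g(\alpha)(1-e^{-\alpha_i/k}).$$
As $\min(\alpha_i,k)\le2k(1-e^{-\alpha_i/k})$, it follows that
$$\sum_\alpha\mu_g(\alpha)\min(\alpha_i,k)\le32k\,(5/k)^{p/2}\,\mathbb E\big[|g|^{2-p}|\partial_ig|^p\big].$$
Sum over $i$ and apply Hölder's inequality to $\mathbb E[|g|^{2-p}\|\nabla g\|_p^p]$. ∎

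For $R\subseteq[d]$, let $g_{R,x}$ be the function of the coordinates in $R$ obtained by fixing the other coordinates to $x$. In expectations below, $x$ is standard Gaussian, and $R$ contains each index independently with probability $\rho$. Parseval's identity gives
$$\mathbb E_x\,\mu_{g_{R,x}}(\beta)=\sum_{\alpha:\ \alpha_R=\beta}\mu_g(\alpha).\tag{3}$$

**Lemma 3 (One step of the recursion).** *Let $0<\theta<1$, $\rho=\theta/4$, $A=4e^2$ and $B=C\theta^{-2}/(2-p)$. For every polynomial $g$ and all $k,U\ge1$,*
$$\Psi_k(g)\le B\Big[(1+\log U)\Lambda_k(g)+\frac{D(g)}U\Big]+\frac A\rho\,\mathbb E_{R,x}\Psi_{\theta k}\big((P_{1/k}g)_{R,x}\big).$$

*Proof.* Write $\tilde g=P_{1/k}g$, $I_i=\mathbb E|\partial_i\tilde g|^2$ and $I=\sum_iI_i$. We have
$$|\alpha|e^{-|\alpha|/k}\le\sum_i\alpha_ie^{-\alpha_i/k}\le\sum_i\min(\alpha_i,k),\qquad |\alpha|e^{-|\alpha|/k}\le k .$$
Since $\mu_{\tilde g}(\alpha)=e^{-2|\alpha|/k}\mu_g(\alpha)$, these imply
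$$I\le\Lambda_k(g),\qquad \sum_{i,l}\mathbb E|\partial_i\partial_l\tilde g|^2\le k\Lambda_k(g).\tag{4}$$

Let $\mu$ be the restriction of $\mu_{\tilde g}$ to $\{1\le|\alpha|\le k\}$. Its mass $w$ is at most $I$, and we may assume $w>0$. Draw $\alpha$ from $\mu/w$, and set $\tau=\theta^2k/64$. Write $\alpha=\alpha^++\alpha^-$, where $\alpha^+$ keeps the entries larger than $\tau$. Monotonicity of $\mathcal H$ gives
$$\Psi_k(g)\le e^2\mathcal H(\mu)=e^2w\big[H(\alpha^+)+H(\alpha\mid\alpha^+)\big].\tag{5}$$

*Step 1: the large entries.* Put $q_i=I_i/I$ and
$$q(a)=e^{-1}\prod_{i:\,a_i>0}q_i2^{-a_i}.$$
Then $\sum_aq(a)=e^{-1}\prod_i(1+q_i)\le1$. Moreover $\mu\{\alpha_i>\tau\}\le I_i/\tau$. Using $q$ in (2) yields
$$wH(\alpha^+)\le2I+\tau^{-1}\mathcal H\big((I_i)_i\big).\tag{6}$$

Shannon entropy is at most Rényi entropy of order $p/2$. Hence, for any nonzero $v\in\mathbb R^d$,
$$\mathcal H\big((v_i^2)_i\big)\le\frac p{2-p}\|v\|_2^2\log\frac{\|v\|_p^2}{\|v\|_2^2}\le\frac2{2-p}\Big(\|v\|_2^2\log U+\frac{\|v\|_p^2}U\Big).$$
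The second inequality uses $\log z\le\log U+z/U$. Apply Lemma 1 to $u_i=\partial_i\tilde g$, and use this bound with $v_i=|\partial_i\tilde g(x)|$. By (4),
$$\mathcal H\big((I_i)_i\big)\le\frac2{2-p}\Big(\Lambda_k(g)\log U+\frac{D(g)}U\Big)+2k\Lambda_k(g).\tag{7}$$

*Step 2: the small entries.* Fix a value $a$ of $\alpha^+$, and put $H_a=H(\alpha\mid\alpha^+=a)$. Call $R$ *admissible* if $|a_R|\le\theta k/2$. Since $\mathbb E_R|a_R|\le\theta k/4$, this event has probability at least $1/2$.

Admissibility depends only on $R\cap\operatorname{supp}a$. Conditionally on it, every index outside $\operatorname{supp}a$ still lies in $R$ with probability $\rho$. The entries of $\alpha$ inside $\operatorname{supp}a$ are constant given $\alpha^+=a$. Shearer's inequality therefore gives
$$\frac\rho2H_a\le\mathbb E_R\big[\mathbf 1_{\{R\text{ admissible}\}}H(\alpha_R\mid\alpha^+=a)\big].\tag{8}$$

For $1\le|\beta|\le\theta k$, let
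$$\nu_R(\beta)=\sum_{\alpha':\ \alpha'_R=\beta}\mu_{\tilde g}(\alpha'),$$
and let $q_R$ be the normalization of $\nu_R$ when this measure is nonzero. To describe $\alpha_R$, first specify which of three cases occurs, and then proceed as follows.

- If $\alpha_R=0$, nothing more is needed.
- If $1\le|\alpha_R|\le\theta k$, encode $\alpha_R$ using $q_R$.
- If $|\alpha_R|>\theta k$, encode all of $\alpha$ using its conditional law $\Pr(\cdot\mid a)$.

By (2), with all expectations conditional on $\alpha^+=a$,
$$H(\alpha_R\mid\alpha^+=a)\le\log3+\mathbb E\Big[\mathbf 1_{\{1\le|\alpha_R|\le\theta k\}}\log\frac1{q_R(\alpha_R)}\Big]+\mathbb E\Big[\mathbf 1_{\{|\alpha_R|>\theta k\}}\log\frac1{\Pr(\alpha\mid a)}\Big].\tag{9}$$

For admissible $R$, the event $|\alpha_R|>\theta k$ forces $|\alpha^-_R|>\theta k/2$. For each fixed $\alpha$, the random variable $|\alpha_R^-|$ has mean at most $\theta k/4$ and variance at most $\rho\tau k$. Chebyshev's inequality gives
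$$\Pr_R\big(|\alpha_R^-|>\theta k/2\big)\le\frac{\rho\tau k}{(\theta k/4)^2}=\frac\rho4 .$$
Thus the last term of (9) contributes at most $\rho H_a/4$ to the right side of (8). Absorb it into the left side, average over $a$, and multiply by $w$. Since $\mu\le\mu_{\tilde g}$, we obtain
$$\frac\rho4\,wH(\alpha\mid\alpha^+)\le w\log3+\mathbb E_R\mathcal H(\nu_R).\tag{10}$$

*Step 3: restriction.* Let $u_\beta(x)$ be the Hermite coefficient of $\tilde g_{R,x}$ at $\beta$. By (3), $\nu_R(\beta)=\mathbb E|u_\beta|^2$. Also $\sum_\beta\mathbb E\|\nabla u_\beta\|_2^2\le I$. Lemma 1 gives
$$\mathcal H(\nu_R)\le\mathbb E_x\Psi_{\theta k}(\tilde g_{R,x})+2I.\tag{11}$$
Substitute (6), (7), (10) and (11) into (5). The bounds $w\le I\le\Lambda_k(g)$ and $\tau^{-1}=64/(\theta^2k)$, together with $k\ge1$, complete the proof. ∎

**Lemma 4 (One scale).** *For every polynomial $g$ and every $k\ge1$,*
$$\Psi_k(g)\le C_p\big(k\|g\|^2+D(g)\big),\qquad\text{with } C_p\le\exp\big(C/(2-p)\big).$$

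*Proof.* Choose $\theta=(2A)^{-2/(2-p)}$, and set $k_j=\theta^jk$. Define $g^{(0)}=g$ and
$$g^{(j+1)}=\big(P_{1/k_j}g^{(j)}\big)_{R,x},$$
with fresh $R$ and $x$ at each step.

Smoothing increases neither $\Lambda_\kappa$ nor $D$. By (3), a random restriction multiplies the expectation of $\Lambda_\kappa$ by $\rho$. It multiplies the expectation of $D$ by at most $\rho$, because
$$\mathbb E_R\|v_R\|_p^2\le\|v\|_p^{2-p}\,\mathbb E_R\|v_R\|_p^p=\rho\|v\|_p^2 .$$
Hence, for every $\kappa>0$,
$$\mathbb E\Lambda_\kappa(g^{(j)})\le\rho^j\Lambda_\kappa(g),\qquad \mathbb ED(g^{(j)})\le\rho^jD(g).$$

Apply Lemma 3 at step $j$ with $U=(2A)^j$. The recursion stops when $k_j<1$, since then $\Psi_{k_j}=0$. The powers of $\rho$ cancel, and $\log(2A)\le5$, so
$$\Psi_k(g)\le B\sum_{j\ge0}\Big[(1+5j)A^j\Lambda_{k_j}(g)+2^{-j}D(g)\Big].$$
By Lemma 2 and the choice of $\theta$,
$$A^j\Lambda_{k_j}(g)\le160\cdot2^{-j}\big(k\|g\|^2+D(g)\big).$$
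The series converges, and $B\le\exp(C/(2-p))$. ∎

To sum over scales we need a vector-valued square-function estimate of a known type (compare [19]). We include its proof.

**Lemma 5.** *Let $g_j=(P_s-P_{3s})f$ with $s=2^{-j}$, for $j\ge0$. Then*
$$\sum_j\big(2^j\|g_j\|^2+D(g_j)\big)\le35\,D(f).$$

*Proof.* On Hermite degree $r\ge1$, the multiplier of $g_j$ is at most $\min(2^{1-j}r,1)$. Moreover
$$\sum_j2^j\min(4^{1-j}r^2,1)\le8r .$$
So $\sum_j2^j\|g_j\|^2\le8D_2(f)\le8D(f)$.

For a field $v$ with values in $\ell_p^d(\mathbb R^T)$, write $N(v)^2=\mathbb E\|v(X)\|_p^2$. Given $X$, draw $Y$ and $Y'$ independently from the Ornstein–Uhlenbeck kernel at time $s$. Then
$$\mathbb E[v(Y)\mid X]=P_sv(X),\qquad \mathbb E[v(Y')\mid Y]=P_{2s}v(Y).$$
Apply uniform convexity to $v(Y)$ and $v(Y')$, followed by Jensen's inequality. Since $p-1\ge1/2$,
$$N(v)^2\ge N(P_sv)^2+\tfrac18N(v-P_{2s}v)^2 .$$
Take $v=P_s\nabla f$ and sum over $s=2^{-j}$. The sum telescopes, so
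$$\sum_jN\big((P_s-P_{3s})\nabla f\big)^2\le8D(f).$$
Finally,
$$\nabla g_j=e^{-s}(P_s-P_{3s})\nabla f+(e^{-s}-e^{-3s})P_{3s}\nabla f .$$
Therefore $\sum_jD(g_j)\le16D(f)+8\sum_j4^{-j}D(f)\le27D(f)$. ∎

*Proof of Theorem 1.* Let $E_j=\{\alpha:2^{j-1}<|\alpha|\le2^j\}$ for $j\ge0$. On $E_j$, the multiplier of $g_j$ is at least $e^{-1}-e^{-3}$, whose square exceeds $1/10$. Thus
$$\mathcal H(\mu_f\mathbf 1_{E_j})\le10\,\Psi_{2^j}(g_j).$$
Since $j+1\le|\alpha|$ on $E_j$, using $q(j)=2^{-j-1}$ in (2) gives
$$\mathcal H\big((\mu_f(E_j))_j\big)\le\sum_\alpha|\alpha|\mu_f(\alpha)\le D(f).$$
The chain rule for entropy and Lemmas 4 and 5 now yield
$$\mathcal H(\mu_f\mathbf 1_{\{\alpha\ne0\}})\le D(f)+10\sum_j\Psi_{2^j}(g_j)\le C_pD(f).\qquad∎$$

### A.2 Proof of Theorem 2

(a) We may assume $V>0$. Take
$$S=\{\alpha:\ 1\le|\alpha|\le\log M,\ \ \mu_f(\alpha)\ge V/M\},$$
which has at most $M$ elements. By Theorem 1, the indices $\alpha\neq0$ with $\mu_f(\alpha)<V/M$ have total mass at most $C_pD_p(f)/\log M$. The indices of degree above $\log M$ have total mass at most $D_2(f)/\log M\le D_p(f)/\log M$.

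(b) For a standard Gaussian vector $Y$,
$$\partial_iP_sf(x)=(e^{2s}-1)^{-1/2}\,\mathbb E\Big[Y_i\,f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Y\big)\Big].$$
Bessel's inequality gives $\|\nabla P_sf(x)\|_2\le K/\sqrt{2s}$ at every $x$. Since $\|v\|_{4/3}^2\le\|v\|_1\|v\|_2$, we get
$$D_{4/3}(P_sf)\le KJ/\sqrt{2s}.$$

Now use the rotation from Lemma 2 in all coordinates at once. For $s'>0$ it gives
$$\mathbb E|P_{s'}f-P_sP_{s'}f|\le\sqrt{5s}\;\mathbb E\|\nabla P_{s'}f\|_2\le\sqrt{5s}\,J .$$
Letting $s'\to0$ and using $|f-P_sf|\le2K$, we obtain $\|f-P_sf\|^2\le2\sqrt{5s}\,KJ$.

Take $s=1/\log M$, and apply (a) to $P_sf$ with $p=4/3$. The resulting set $S$ satisfies
$$\|f-\Pi_Sf\|^2\le2\|f-P_sf\|^2+2\|P_sf-\Pi_SP_sf\|^2\le\frac{CKJ}{\sqrt{\log M}}.\qquad∎$$

### A.3 Proof of Theorem 3

Let $\mathcal C$ be the finite class (1), and let $\check f$ be its least-squares minimizer. We begin with a standard oracle bound. For $u\in\mathcal C$, put $\Delta_{ti}=u_t(x_{ti})-f_t(x_{ti})\in[-2,2]$ and
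$$W_u=\sum_{t,i}(\Delta_{ti}^2-2\xi_{ti}\Delta_{ti}).$$
Then $\check f$ minimizes $W_u$, and $\mathbb EW_u=n\|u-f\|^2$. Integrating over the noise and using $e^{-z}\le1-z/2$ on $[0,1/2]$ gives
$$\mathbb Ee^{-W_u/4}=\prod_{t,i}\mathbb Ee^{-\Delta_{ti}^2/8}\le e^{-n\|u-f\|^2/16}.$$
Summing over $u$ and applying Jensen's inequality yields
$$\mathbb E\big[n\|\check f-f\|^2/16-W_{\check f}/4\big]\le\log|\mathcal C|.$$
Hence
$$\mathbb E\|\check f-f\|^2\le4\min_{u\in\mathcal C}\|u-f\|^2+\frac{16\log|\mathcal C|}n.\tag{12}$$

*Approximation.* Use the true anchors and grouping. Apply Theorem 2(a) to $g$ under (J), and to each $g_t$ under (S). Every Hermite coefficient of $g_t$ lies in $[-2,2]$, since $|g_t|\le2$. Rounding to the grid adds squared error at most $(M+1)/(4M^2)\le1/M$ per task. Clipping cannot increase the error. Therefore
$$T^{-1}\min_{u\in\mathcal C}\|u-f\|^2\le\frac{C_pL^2}{\log M}+\frac1M .$$

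*Counting.* There are at most $(d+1)^{\log M}$ multi-indices of degree at most $\log M$. Thus a dictionary has at most $(d+1)^{M\log M}$ choices. The coefficients have at most $(4M+1)^{(M+1)T}$ choices. The joint estimator uses one dictionary and the separate estimator uses $T$. In both cases, Definition 1 gives
$$\frac{\log|\mathcal C|}{nT}\le\frac{m\log|\mathcal B|+T\log m}{nT}+\frac{CM\log M}{n_*}.$$
Insert these bounds in (12), with $M=\lfloor\sqrt{n_*}\rfloor\ge n_*^{1/4}$. ∎

### A.4 Proof of Theorem 4

The Kullback–Leibler divergence between the samples generated by $f$ and $f'$ is $n\|f-f'\|^2/2$. We use the following consequence of Fano's inequality. Suppose that $Q$ candidates satisfy $\|f-f'\|^2\ge\delta$ pairwise, and that their divergences are at most $\frac12\log Q-\log2$. Then, under the uniform prior, every estimator has $\mathbb E\|\check f-f\|^2\ge\delta/8$.

**(a), under (J).** Let $N=\lceil C_0n_*\rceil$, where $C_0$ is a large absolute constant. The assumption on $d$ ensures $d\ge N^2$. For a standard normal $Z$, choose $u$ with $\Pr(Z>u)=1/(4N)$. Then $1\le u^2\le2\log(4N)$. The Mills ratio bounds give
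$$\Pr(Z>u+1/u)\ge c/N .$$

For $S\subseteq[d]$ with $|S|=N$ and for $i\in S$, define
$$\psi_i^S(x)=\Big(\min\{x_i,\,u+1/u\}-\max\Big\{u,\ \max_{l\in S\setminus\{i\}}x_l\Big\}\Big)_+ .$$
These Lipschitz functions take values in $[0,1/u]$, and at most one of them is positive at any point. Almost everywhere, the positive one has at most two nonzero partial derivatives, each of magnitude one.

Let $\Theta\in\mathbb R^{T\times d}$ have entries $\pm1$ in the columns of $S$ and zeros elsewhere. Put
$$f_t^\Theta=\tfrac12\sum_{i\in S}\Theta_{ti}\psi_i^S .$$
Then $|f^\Theta_t|\le1/2$, and $\|\nabla f^\Theta\|_1\le\sqrt T$ almost everywhere. So (J) holds for every $p\ge1$. The pairwise divergences are at most $nT/2$.

Consider two such matrices, with column supports $S$ and $S'$. For $i\in S\cup S'$, consider the event that $x_i>u+1/u$ while every other coordinate in $S\cup S'$ is at most $u$. These events are disjoint, and each has probability at least $c/N$. On the event indexed by $i$, we have $f_t^\Theta=\Theta_{ti}/(2u)$, and likewise for $\Theta'$. Hence
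$$\|f^\Theta-f^{\Theta'}\|^2\ge\frac{c\,\|\Theta-\Theta'\|_F^2}{Nu^2}.\tag{13}$$

The Varshamov–Gilbert bounds [20, Lemmas 4.7 and 4.10] provide two families.

- With $S$ fixed, there are at least $e^{NT/8}$ sign matrices at pairwise Hamming distance at least $NT/4$.
- With all signs positive, there are at least $e^{cN\log(d/N)}$ supports whose pairwise symmetric differences have size at least $N/2$.

In both families, $\|\Theta-\Theta'\|_F^2\ge NT/2$. Since $d\ge N^2$, the larger family satisfies
$$\log Q\ge cN(T+\log d)\ge cC_0\,nT .$$
For $C_0$ large, Fano's inequality and (13) give risk at least $c/u^2\ge c/\log n_*$.

**(a), under (S).** Use the preceding prior with $T=1$, independently for each task. The samples of the other tasks are then independent of $f_t$ and of its own sample. The one-task Bayes bound therefore applies to every task, with $n_*=n/(1+\log d)$.

**(b).** Choose $e^{cd}$ unit vectors with pairwise inner products at most $1/2$, and let $f^v(x)=\sin\langle v,x\rangle$. Then $|f^v|\le1$ and $\|\nabla f^v\|_2\le1$. Also
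$$\mathbb E[f^vf^{v'}]=e^{-1}\sinh\langle v,v'\rangle,$$
so the pairwise squared distances lie between two positive absolute constants. Fano's inequality gives Bayes risk at least $c$ when $n\le cd$. Use this prior independently for each task, noting that (J) and (S) coincide at $p=2$. ∎
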